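# Sharp dimension thresholds for estimation of skewed stable linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many regressors a linear model with skewed stable errors can have before $\sqrt n$-consistent estimation of the noise parameters breaks down. The design is arbitrary. If the number $q$ of regressors is at most $(1/2-\delta)n$, the marginal likelihood estimator of the index, skewness and scale is $\sqrt n$-consistent with a Gaussian tail bound. If $q=o(n)$, it is asymptotically normal with the efficient covariance of the i.i.d. model. The index and scale remain estimable at rate $\sqrt n$ up to $q\le(1-\delta)n$. All three ranges are sharp. We also estimate the regression coefficients, so that the $\sqrt n$-consistency obtained by Kawamo and Masuda for fixed $q$ is recovered under a weaker design condition.

## 1. Introduction

### 1.1. Objective and background

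For $\vartheta=(\alpha,\beta,\sigma)$, the stable distribution $S^0_\alpha(\beta,\sigma,0)$ in Nolan's continuous parametrization [19] has characteristic function $\exp\psi_\vartheta(u)$, where
$$
\psi_\vartheta(u)=-|\sigma u|^\alpha\Big\{1+i\beta\,\mathrm{sgn}(u)\tan\frac{\alpha\pi}{2}\big(|\sigma u|^{1-\alpha}-1\big)\Big\}.\tag{1.1}
$$
The value at $\alpha=1$ is defined by continuity. Write $f_\vartheta$ for the density. The observations are
$$
Y_j=X_j\cdot\mu+Z_j,\qquad Z_1,\dots,Z_n\ \text{i.i.d. with density } f_\vartheta .\tag{1.2}
$$
The $n\times q$ matrix $X$ with rows $X_j$ is non-random and has rank $q\ge1$. Both $q$ and $X$ may change with $n$. The parameter $\theta=(\vartheta,\mu)$ ranges over $\Theta\times\mathbb R^q$, where $\Theta\subset(0,2)\times(-1,1)\times(0,\infty)$ is a product of three non-degenerate compact intervals. The true value is $\theta_0=(\vartheta_0,\mu_0)$.

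The closest earlier result is due to Kawamo and Masuda [10, Theorem 3.2]. They combine a Cauchy quasi-likelihood with fractional moments of residuals to estimate $\theta$ at rate $\sqrt n$. In their setting $q$ is fixed, $\mu$ lies in a bounded set, and there is no intercept. The differences $X_j-X_{j-1}$ must be bounded and satisfy several convergence conditions.

Other work on stable models is also fixed-dimensional. Maximum likelihood is treated in [6] and [15] for i.i.d. samples, in [20] for regression, and in [11] for the Ornstein–Uhlenbeck process. Hallin et al. [7] construct rank-based estimators of the slopes under Noether's condition.

For growing $q$, fitted residuals are no longer a safe substitute for the noise. Mammen [13] showed that the bias of their empirical distribution can exceed its random fluctuation once $q^2/n\to\infty$. With light tails, cumulants can be estimated without bias from least-squares residuals [16], but here even the mean may not exist. For Student-$t$ errors, an adjusted profile likelihood for the tail parameter is studied in [18]. We know of no earlier $\sqrt n$-consistency result for $\vartheta$ with $q$ proportional to $n$.

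Our aim is to find the exact range of $q$ in which the rate $\sqrt n$ is attainable for every design. We use the classical marginal likelihood [9] in place of the estimator of [10]. The gain is statistical: our estimators involve high-dimensional integrals, and we do not claim the low computational cost of [10].

### 1.2. Outline and summary

The following table summarizes the results.

| Goal, required for every design | Attainable if and only if |
|---|---|
| efficient i.i.d. covariance for $(\alpha,\beta,\sigma)$ | $q/n\to0$ |
| rate $\sqrt n$ for $(\alpha,\beta,\sigma)$ | $\limsup q/n<1/2$ |
| rate $\sqrt n$ for $(\alpha,\sigma)$ | $\limsup q/n<1$ |

Section 2 contains the two main ideas. Infinite divisibility turns a small difference between two noise laws into a difference of order one. A difference of order one in the tails can then be detected through any design of small enough rank, by matching large noise values one by one. Section 3 proves the main result, Theorem 3.3. Section 4 treats $(\alpha,\sigma)$ beyond $q=n/2$ and gives the lower bounds.

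We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, $I(\cdot)$ for an indicator, $e_j$ for the coordinate vectors, and $\mathbf 1=\sum_je_j$.

## 2. Separation of noise distributions

In this section the noise need not be stable. Let $V\subset\mathbb R^n$ be a subspace containing $\mathbf 1$, let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $w_j:=\Pi e_j$.

Let $\mathcal G$ be the class of Borel functions $g:\mathbb R^n\to\mathbb R$ that depend on $y$ only through $\Pi y$ and change by at most $1$ when one coordinate of $y$ is changed. For distributions $F,F'$ on $\mathbb R$, set
$$
D(F,F'):=\frac1n\sup_{g\in\mathcal G}\Big|\int g\,dF^{\otimes n}-\int g\,dF'^{\otimes n}\Big| .
$$
This is the dual form of Ornstein's $\bar d$-distance (see [14]), taken modulo $V$. It satisfies the triangle inequality, and coupling shows that it is at most the total variation distance. Averaging $g$ over an independent additive noise preserves $\mathcal G$, so
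$$
D(F*G,F'*G)\le D(F,F').\tag{2.1}
$$
Since $\mathbf 1\in V$, translating either law does not affect $D$. For Lévy measures $\nu,\nu'$, we may therefore write $D(\nu,\nu')$ for the distance between the associated infinitely divisible laws without Gaussian part.

**Lemma 2.1.** *Let $\Delta^\pm$ be the positive and negative parts of $\nu'-\nu$. For every integer $k\ge1$,*
$$
D(\nu+k\Delta^-,\ \nu+k\Delta^+)\le k\,D(\nu,\nu').
$$

*Proof.* Put $\chi_i:=(k-i)\Delta^-+i\Delta^+$ for $0\le i\le k$. Then
$$
\nu+\chi_{i+1}=\nu'+\chi_i,\tag{2.2}
$$
so (2.1) gives $D(\nu+\chi_i,\nu+\chi_{i+1})\le D(\nu,\nu')$. Sum over $i<k$. ∎

We next show that $D$ detects the tails.

**Assumption 2.2.** Along a sequence $n\to\infty$, we are given subspaces $V=V_n$ and laws $F_n,F_n'$ with the following properties.

1. $F_n$ and $F'_n$ converge weakly to continuous laws $F$ and $F'$.
2. For a function $\lambda$ that is regularly varying with index $-\gamma\in(-2,0)$, and for constants $a_\pm,a'_\pm\in[0,\infty)$,
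$$
\frac{F(\{x:\pm x>T\})}{\lambda(T)}\to a_\pm,\qquad \frac{F'(\{x:\pm x>T\})}{\lambda(T)}\to a'_\pm\qquad(T\to\infty).
$$
3. $D(F_n,F_n')\to0$.

**Theorem 2.3.** *Let Assumption 2.2 hold and let $\delta\in(0,1/2)$.*

*(a) If $\dim V\le(1-\delta)n$, then $a_++a_-=a'_++a'_-$.*

*(b) If $\dim V\le(1/2-\delta)n$, then $a_+=a'_+$ and $a_-=a'_-$.*

*Proof.* Fix $0<\tau<\sqrt\delta/2$ and put $C_0:=1+a_++a_-+a'_++a'_-$. Choose $K>1$ with $72C_0K^{-\gamma}\le\tau$, and let $\eta:=\tau^2/(22K)$. We take $T$ large, and then $n$ large depending on $T$. Constants in $O(\cdot)$ depend on neither $T$ nor $n$. Write $\lambda=\lambda(T)$ and
$$
m:=\lfloor2C_0K^{-\gamma}\lambda n\rfloor\le\tau\lambda n/36 .
$$

Call $j$ and $k$ neighbours, written $j\sim k$, if $j=k$ or $|\Pi_{jk}|>\eta/K$. Since $\sum_k\Pi_{jk}^2\le1$, every index has at most $1+K^2/\eta^2$ neighbours. For a set $U$ of indices, let $U^*$ be the set of their neighbours. Finally, let
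$$
J_0:=\big\{j:\ |w_j|^2\ge(1+\delta)/2,\ \ \mathrm{dist}(w_j,\mathbb Rw_k)^2\ge\delta/4\ \text{ for all }k\ne j\big\}.\tag{2.3}
$$

*Step 1: typical samples.* For $Z\sim F_n^{\otimes n}$, define
$$
\xi_j:=T^{-1}Z_jI(|Z_j|\le KT),\qquad S:=\{j:|Z_j|>KT\},\qquad A:=\{j:|\xi_j|>\eta\}.
$$
Assumption 2.2(1),(2) and Karamata's theorem [3] give
$$
P[j\in S]\le C_0K^{-\gamma}\lambda,\qquad P[j\in A]=O(\lambda),\qquad E[\xi_j^2]=O(\lambda).
$$
Define $R_l$ by
$$
(\Pi\xi)_l=\sum_{k\in A,\ k\sim l}\Pi_{lk}\xi_k+R_l.\tag{2.4}
$$
Then $R_l$ is a sum of independent terms bounded by $\eta$, and $\mathrm{Var}(R_l)=O(\lambda)$. The left side of (2.4) has mean zero because $\Pi\mathbf 1=0$, so $E[R_l]=O(\lambda)$.

For a sum of independent centred terms bounded by $b$, with total variance $v$, Bennett's inequality [5] bounds each tail at $t$ by $(ev/(bt))^{t/b}$. Taking $b=2\eta$ and $t=4\eta$ yields $P[|R_l|>5\eta]=O(\lambda^2)$.

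Let $B$ be the set of $l$ such that either $|R_l|>5\eta$, or two distinct elements of $A$ lie within graph distance $2$ of $l$. Then $E[\#B]=O(\lambda^2n)$.

Let $\mathcal U$ be the family of sets $\{l:|(\Pi x)_l|>\eta\}$, where $x$ has at most $3m$ nonzero coordinates. For a fixed support of size $3m$, the sets $\{l:(\Pi x)_l>\eta\}$ are determined by $n$ half-spaces of $\mathbb R^{3m}$, so there are at most $(en/3m)^{3m}$ of them. Counting the supports and both signs, we get
$$
\log\#\mathcal U\le9m\log\frac{en}{3m}\le\frac{\tau\lambda n}{4}\Big(\log\frac1\lambda+O(1)\Big).
$$
For a fixed $U$ with $\#U\le\lambda^{1/2}n$, the variable $\#(A\cap U^*)$ is binomial with mean $O(\lambda^{3/2}n)$. Hence
$$
P[\#(A\cap U^*)>\tau\lambda n]\le\exp\Big\{-\frac{\tau\lambda n}{2}\Big(\log\frac1\lambda-O(1)\Big)\Big\}.
$$

By a union bound and the Markov and Chebyshev inequalities, the following hold together with probability at least $0.9$:

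- (i) $\#S\le m$, $\ |\xi|^2\le\lambda^{3/4}n$, and $\#B\le\lambda^{3/2}n$.
- (ii) $\#(A\cap U^*)\le\tau\lambda n$ for every $U\in\mathcal U$ with $\#U\le\lambda^{1/2}n$.
- (iii) For $t\in\{1,1-\tau\}$ and for $J=J_0$ or $J=\{1,\dots,n\}$, the counts
$$
N^\pm(Z;J,t):=\#\{j\in J:\pm Z_j|w_j|>tT\}
$$
are within $\tau\lambda n$ of their means.

The same holds under $F_n'^{\otimes n}$, for which we use primed symbols. Choose compact sets $\mathcal A,\mathcal A'$ of samples satisfying (i)–(iii), each of probability at least $3/4$ under its own law.

*Step 2: two typical samples almost agree modulo $V$.* Let $g(y)$ be the least number of coordinates of $y$ that must be changed to reach $\mathcal A+V$, capped at $m$. Its sublevel sets are $\sigma$-compact, so $g\in\mathcal G$. If $g=m$ on all of $\mathcal A'$, then $nD(F_n,F'_n)\ge m/2$, which contradicts Assumption 2.2(3).

Thus there are $z\in\mathcal A$ and $z'\in\mathcal A'$ such that $z-z'$ differs from an element of $V$ in at most $m$ coordinates. From now on, $\xi,A,\xi',A'$ and the other symbols refer to these two points.

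By (i), $\Pi(\xi-\xi')=\Pi x$ for some $x$ with at most $3m$ nonzero coordinates. Therefore
$$
U:=\{l:|(\Pi\xi)_l-(\Pi\xi')_l|>\eta\}\in\mathcal U,\qquad \#U\le4\eta^{-2}\lambda^{3/4}n\le\lambda^{1/2}n .
$$
By (i) and (ii), the set $\mathcal E:=S\cup(A\cap U^*)\cup(B\cup B')^*$ has at most $2\tau\lambda n$ elements.

*Step 3: matching the large values.* Let $j\notin\mathcal E$ satisfy $|z_j||w_j|>T$. Then $j\in A$, and no neighbour of $j$ lies in $U\cup B\cup B'$. In particular, $j$ is the only element of $A$ within distance $2$ of $j$. So (2.4) gives
$$
\Big|\Pi_{lj}\xi_j-\sum_{k\in A',\ k\sim l}\Pi_{lk}\xi'_k\Big|\le11\eta\qquad\text{for all }l\sim j.\tag{2.5}
$$
If the sum were empty for $l=j$, we would have $1<\xi_j^2\Pi_{jj}\le11\eta K<1$. Hence $j$ has a neighbour $k=k(j)\in A'$. Since $j\notin B'$, no other element of $A'$ is within distance $2$ of $j$.

Put $y:=\xi_je_j-\xi'_ke_k$. Applying (2.5) with $l=j$ and $l=k$, we obtain
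$$
|\xi_jw_j-\xi'_kw_k|^2=\xi_j(\Pi y)_j-\xi'_k(\Pi y)_k\le22\eta K=\tau^2.\tag{2.6}
$$
It follows that $|z'_k||w_k|>(1-\tau)T$. The map $j\mapsto k(j)$ is injective, because two indices with the same image are elements of $A$ within distance $2$ of each other. Thus, for $J=\{1,\dots,n\}$,
$$
(N^++N^-)(z;J,1)\le(N^++N^-)(z';J,1-\tau)+2\tau\lambda n.\tag{2.7}
$$
If $j\in J_0$, then (2.6) forces $k(j)=j$, since $|\xi_j|>1$ and $\tau^2<\delta/4$. It also forces $z_j$ and $z'_j$ to have the same sign. Hence
$$
N^\pm(z;J_0,1)\le N^\pm(z';J_0,1-\tau)+2\tau\lambda n.\tag{2.8}
$$

*Step 4: counting.* By the uniform convergence theorem for regular variation [3],
$$
F(\{x:\pm\rho x>T\})/\lambda(T)\to a_\pm\rho^\gamma\qquad\text{uniformly in }\rho\in[0,2].
$$
The distribution functions of $F_n$ converge uniformly to that of $F$. With (iii), this gives
$$
\Big|N^\pm(z;J,t)-a_\pm t^{-\gamma}\lambda\sum_{j\in J}|w_j|^\gamma\Big|\le2\tau\lambda n,
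$$
and likewise for $z'$.

In case (a), $\sum_j|w_j|^\gamma\ge\operatorname{tr}\Pi\ge\delta n$, so (2.7) implies
$$
a_++a_-\le(1-\tau)^{-\gamma}(a'_++a'_-)+10\tau/\delta .
$$
In case (b), Lemma 2.4 below gives $\sum_{j\in J_0}|w_j|^\gamma\ge\delta n/2$, so (2.8) implies
$$
a_\pm\le(1-\tau)^{-\gamma}a'_\pm+12\tau/\delta .
$$
Let $\tau\to0$, and then exchange the roles of the two laws. ∎

**Lemma 2.4.** *If $\dim V\le(1/2-\delta)n$, the set (2.3) satisfies $\#J_0\ge\delta n$.*

*Proof.* For each $j\notin J_0$ with $|w_j|^2\ge(1+\delta)/2$, choose $k\ne j$ with $\mathrm{dist}(w_j,\mathbb Rw_k)^2<\delta/4$. Then $w_k\neq0$, and $u:=w_k/|w_k|\in V^\perp$ satisfies
$$
\sum_l(u\cdot w_l)^2=1,\qquad(u\cdot w_k)^2=|w_k|^2,\qquad(u\cdot w_j)^2>|w_j|^2-\delta/4>1/2 .
$$
Consequently $k$ determines $j$, and we have $|w_k|^2<1/2$ and $|w_j|^2+|w_k|^2\le1+\delta/4$.

The pairs $\{j,k\}$ are therefore disjoint and avoid $J_0$, and the average of $|w_l|^2$ on each pair is below $(1+\delta)/2$. Every other $l\notin J_0$ has $|w_l|^2<(1+\delta)/2$. Hence
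$$
(1/2+\delta)n\le\sum_l|w_l|^2\le(1+\delta)n/2+\#J_0/2 .\qquad∎
$$

## 3. Marginal likelihood based on residuals

We return to the model (1.2), and let $V$ be spanned by $\mathbf 1$ and the columns of $X$. Then $\Pi Y=\Pi Z$ is the vector of least-squares residuals. From here on, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\Theta$ and $\delta$, unless stated otherwise.

The Lévy–Khintchine form of (1.1) is
$$
\psi_\vartheta(u)=\int\big(e^{iuz}-1-iu\sigma\sin(z/\sigma)\big)\nu_\vartheta(z)\,dz,\qquad
\nu_\vartheta(z)=c_\alpha\sigma^\alpha\frac{1+\beta\,\mathrm{sgn}(z)}{|z|^{1+\alpha}},\tag{3.1}
$$
where $c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\alpha\pi/2)$. We identify Lévy measures with their densities.

Bounds of the following kind are known [6, 15]. We include a proof because we need uniformity across $\alpha=1$.

**Lemma 3.1.** *Let $W(x):=(1+|x|)^{-1-\alpha}$. The density $f_\vartheta(x)$ is $C^1$ in $(\vartheta,x)$ and smooth in $x$. Uniformly on $\Theta\times\mathbb R$,*
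$$
f_\vartheta\asymp W,\qquad|f'_\vartheta|+|f''_\vartheta|\lesssim W,\qquad|\partial_\vartheta f_\vartheta(x)|\lesssim W(x)\log(2+|x|).
$$

*Proof.* Smoothness follows by Fourier inversion. Replacing $\sigma\sin(z/\sigma)$ in (3.1) by $zI(|z|\le1)$ produces a drift $b(\vartheta)$ that is smooth in $\vartheta$.

Split the law into the drift with the jumps $|z|\le1$, and a compound Poisson part. The characteristic function of the first part is $O(e^{-|\sigma u|^\alpha})$, and each derivative of its exponent is $O(1+|u|)$. Its density therefore stays in a bounded subset of the Schwartz space.

For the second part, $\tilde\nu:=\nu_\vartheta I(|z|>1)$ satisfies $\tilde\nu\lesssim W$ and $\tilde\nu*\tilde\nu\gtrsim W$, while $W*W\lesssim W$. So this part consists of an atom at $0$ and a density $\asymp W$. Convolving the two parts gives the first two bounds.

Finally, Fourier inversion yields
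$$
\partial_\vartheta f_\vartheta(x)=-\partial_\vartheta b\,f'_\vartheta(x)+\int\{f_\vartheta(x-z)-f_\vartheta(x)+zI(|z|\le1)f'_\vartheta(x)\}\,\partial_\vartheta\nu_\vartheta(z)\,dz,
$$
where $|\partial_\vartheta\nu_\vartheta(z)|\lesssim(1+|\log|z||)|z|^{-1-\alpha}$. The range $|z|\le1$ contributes $O(W(x))$ by Taylor's formula. The range $|z|>1$, split at $|z|=|x|/2$, contributes $O(W(x)\log(2+|x|))$. ∎

In particular, the scores have uniformly bounded moments of every order, and $(\log f_\vartheta)''$ is bounded. Writing $\mathrm{KL}$ for the Kullback–Leibler divergence, we also get
$$
\int|f_\vartheta-f_{\vartheta'}|\lesssim|\vartheta-\vartheta'|,\qquad
\mathrm{KL}(f_\vartheta,f_{\vartheta'})\le\int(f_\vartheta-f_{\vartheta'})\log\frac{f_\vartheta}{f_{\vartheta'}}\lesssim|\vartheta-\vartheta'|^2.\tag{3.2}
$$
Plancherel's identity gives
$$
\int\{f_\vartheta(z)-f_\vartheta(z-x)\}^2dz=\frac1\pi\int(1-\cos ux)e^{-2|\sigma u|^\alpha}du\gtrsim x^2\wedge1.\tag{3.3}
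$$

**Lemma 3.2.** *Let $\delta\in(0,1/2)$. There are $c_0>0$ and $n_0$, depending only on $\Theta$ and $\delta$, with the following property. For distinct $\vartheta,\vartheta'\in\Theta$, put $k:=\lceil|\vartheta-\vartheta'|^{-1}\rceil$ and $\Delta:=\nu_{\vartheta'}-\nu_\vartheta$. Then*
$$
D(\nu_\vartheta+k\Delta^-,\ \nu_\vartheta+k\Delta^+)\ge c_0\qquad(n\ge n_0)
$$
*provided that either $\dim V\le(1/2-\delta)n$, or $\dim V\le(1-\delta)n$ and $\beta=\beta'=0$.*

*Proof.* Otherwise, in one of the two cases, the distance tends to zero along a sequence $(n,V_n,\vartheta_n,\vartheta'_n)$ with $n\to\infty$. Pass to a subsequence on which $\vartheta_n\to\vartheta$, $\vartheta'_n\to\vartheta'$, and $k_n\Delta_n\to\dot\nu$ pointwise. There are two possibilities.

- If $\vartheta\ne\vartheta'$, then $\dot\nu=k(\nu_{\vartheta'}-\nu_\vartheta)$ for an integer $k\ge1$. Put $\lambda(T):=T^{-(\alpha\wedge\alpha')}$.
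- If $\vartheta=\vartheta'$, then $\dot\nu=t\cdot\partial_\vartheta\nu_\vartheta$ for a unit vector $t$. On $\pm z>0$ this equals $(A_\pm-t_1\log|z|)\nu_\vartheta(z)$ with constants $A_\pm$. If $t_1\ne0$, put $\lambda(T):=T^{-\alpha}\log T$. If $t_1=0$, put $\lambda(T):=T^{-\alpha}$; in that case $A_\pm=\alpha t_3/\sigma\pm t_2/(1\pm\beta)$ are not both zero.

In every case $z\dot\nu(\pm z)/\lambda(z)$ has finite limits as $z\to\infty$, and they are not both zero. Hence the tails of $\nu_\vartheta+\dot\nu^-$ and $\nu_\vartheta+\dot\nu^+$, divided by $\lambda$, have finite limits $(a_+,a_-)\ne(a'_+,a'_-)$.

Each of these four tails is regularly varying. A regularly varying tail of a Lévy measure is asymptotically equivalent to the corresponding tail of the law [21]. So Assumption 2.2(2) holds.

The densities $\nu_{\vartheta_n}+k_n|\Delta_n|$ are dominated by $C(|z|^{-1-\alpha_1}+|z|^{-1-\alpha_2})$ for some $0<\alpha_1<\alpha_2<2$. Hence the suitably centred laws converge weakly. Their limits are continuous because they have a stable factor.

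Theorem 2.3(b) now gives a contradiction in the first case of the lemma. In the second case all the measures are symmetric, and Theorem 2.3(a) gives one. ∎

We can now define the estimators. Let
$$
L_n(\vartheta;y):=\int_V\prod_{j=1}^nf_\vartheta(y_j-v_j)\,dv,\qquad
\hat\vartheta_n\in\mathop{\rm argmax}_{\vartheta\in\Theta}L_n(\vartheta;Y).
$$
On $V^\perp$, the function $L_n(\vartheta;\cdot)$ is the density of $\Pi Z$. Some $\dim V$ of the coordinates parametrize $V$, so Lemma 3.1 shows that $L_n$ is finite, positive and $C^1$ in $\vartheta$.

For $\mu$ we use a Pitman estimator [22] with the loss $\ell(v):=\sum_j\log(1+v_j^2)$:
$$
\hat\mu(\vartheta)\in\mathop{\rm argmin}_{\mu'\in\mathbb R^q}\int\ell\big(X(\mu'-\mu)\big)\,\pi_\vartheta(d\mu|Y),\qquad
\pi_\vartheta(d\mu|Y)\propto\prod_jf_\vartheta(Y_j-X_j\cdot\mu)\,d\mu .
$$
The criterion is finite, continuous and coercive. Following Le Cam's discretization device, let $\bar\vartheta_n$ be the point nearest to $\hat\vartheta_n$ in a regular grid of mesh $n^{-1/2}$ in $\Theta$, and put $\hat\mu_n:=\hat\mu(\bar\vartheta_n)$. All selections are taken measurable.

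With $f=f_{\vartheta_0}$, define the efficient score $h$ and its covariance by
$$
h:=\partial_\vartheta\log f_\vartheta\big|_{\vartheta_0}-\kappa_0\,f'/f,\qquad\mathcal I:=\int hh^\top f,
$$
where $\kappa_0\in\mathbb R^3$ is chosen so that $\int hf'=0$. The matrix $\mathcal I$ is positive definite. Indeed, $t\cdot h=0$ implies that $t\cdot\partial_\vartheta\psi_\vartheta(u)$ is purely imaginary and linear in $u$. The real part of (1.1) then gives $t_1=t_3=0$, and the imaginary part gives $t_2=0$.

The matrix $\mathcal I^{-1}$ is the information bound for $\vartheta$ in an i.i.d. sample with unknown location. Attaining it therefore means efficiency in any regression model that has an intercept.

**Theorem 3.3.** *Let $\delta\in(0,1/2)$ and $q\le(1/2-\delta)n$. For every design $X$, every $\theta_0\in\Theta\times\mathbb R^q$ and every $r>0$,*
$$
P_{\theta_0}\big[\sqrt n\,|\hat\vartheta_n-\vartheta_0|>r\big]\le Ce^{-cr^2}.\tag{3.4}
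$$
*Uniformly in $n$, $q$, $X$ and $\theta_0$,*
$$
\sum_{j=1}^n\log\big(1+|X_j\cdot(\hat\mu_n-\mu_0)|^2\big)=O_p(q).\tag{3.5}
$$
*If $q=o(n)$ and $\vartheta_0$ is a fixed interior point of $\Theta$, then for every sequence of designs,*
$$
\sqrt n(\hat\vartheta_n-\vartheta_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{j=1}^nh(Z_j)+o_p(1)\ \xrightarrow{\mathcal L}\ N(0,\mathcal I^{-1}),\tag{3.6}
$$
*and all moments converge.*

*Proof of (3.4).* We follow the Ibragimov–Has'minskii scheme [8], using Sobolev's inequality as in [10]. Since $\Theta$ is bounded, we may take $n$ large, so that $\dim V\le(1-\delta)n/2$. Lemmas 2.1 and 3.2 then give
$$
D(\nu_\vartheta,\nu_{\vartheta'})\ge c_0/k\gtrsim|\vartheta-\vartheta'|.\tag{3.7}
$$
For $u\in\mathbb U_n:=\sqrt n(\Theta-\vartheta_0)$, let $p_u:=L_n(\vartheta_0+u/\sqrt n;\cdot)$ on $V^\perp$, and let $\Lambda_n(u):=(p_u/p_0)(\Pi Y)$.

McDiarmid's inequality [5] states that under a product measure, each $g\in\mathcal G$ satisfies $P[g-Eg\ge t]\le e^{-2t^2/n}$. Suppose the means of $g$ under $p_0$ and $p_u$ differ by $nd$. The test that compares $g$ with their midpoint has both error probabilities at most $e^{-nd^2/2}$. The Cauchy–Schwarz inequality on its two regions gives $\int\sqrt{p_0p_u}\le2e^{-nd^2/4}$. By (3.7),
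$$
E_{\theta_0}[\Lambda_n(u)^{1/2}]=\int\sqrt{p_0p_u}\le2e^{-c|u|^2}.\tag{3.8}
$$

Under the parameter $\vartheta=\vartheta_0+u/\sqrt n$, the score $\partial_u\log p_u$ is the conditional expectation of $n^{-1/2}\sum_j\partial_\vartheta\log f_\vartheta(Z_j)$ given $\Pi Z$. Jensen's and Burkholder's inequalities give $\int|\partial_u\log p_u|^{16}p_u\lesssim1$. By Hölder's inequality with exponents $2,4,4$,
$$
E_{\theta_0}\big[|\partial_u\Lambda_n^{1/8}(u)|^4\big]
=8^{-4}\int(p_0p_u)^{1/4}\cdot p_0^{1/4}\cdot p_u^{1/4}|\partial_u\log p_u|^4\lesssim e^{-c|u|^2/2}.\tag{3.9}
$$

Partition $\mathbb U_n$ into boxes $Q$ with side lengths in $[1,2]$. Since $4>3$, Sobolev's inequality gives
$$
\sup_Q\Lambda_n^{1/2}\lesssim\int_Q\big(\Lambda_n^{1/2}+|\partial_u\Lambda_n^{1/8}|^4\big)\,du .
$$
The point $\hat u_n:=\sqrt n(\hat\vartheta_n-\vartheta_0)$ satisfies $\Lambda_n(\hat u_n)\ge1$. Summing over the boxes that meet $\{|u|>r\}$, we obtain
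$$
P_{\theta_0}[|\hat u_n|>r]\lesssim\int_{|u|>r-4}e^{-c|u|^2/2}\,du .
$$
This proves (3.4).

*Proof of (3.5).* Fix $r\ge1$. On $\{|\hat u_n|\le r\}$, the point $\bar\vartheta_n$ is one of $O(r^3)$ grid points $\vartheta$ with $\sqrt n|\vartheta-\vartheta_0|\le r+2$. For each of them, Lemma 3.4 below shows that the event
$$
E_\vartheta:=\{\ell(X(\hat\mu(\vartheta)-\mu_0))>Rq\}
$$
has probability at most $C/R$ under $(\vartheta,\mu_0)$. By (3.2), $\mathrm{KL}(P_{\theta_0},P_{(\vartheta,\mu_0)})\lesssim r^2$.

For any event $E$ we have $P[E]\log(1/Q[E])\le\mathrm{KL}(P,Q)+\log2$. Hence, for large $R$,
$$
P_{\theta_0}[\ell(X(\hat\mu_n-\mu_0))>Rq]\lesssim e^{-cr^2}+r^5/\log R .
$$
Let $R\to\infty$ and then $r\to\infty$.

*Proof of (3.6).* We show that passing to the residuals preserves local asymptotic normality, in the manner of [12]. Put $S_n:=n^{-1/2}\sum_jh(Z_j)$ and
$$
\bar\Lambda_n(u):=\prod_j\frac{f_{\vartheta_0+u/\sqrt n}(Z_j-u\cdot\kappa_0/\sqrt n)}{f(Z_j)} .
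$$
By Lemma 3.1, the stable family with a location parameter has a $C^1$ root density and continuous Fisher information. So [23, Lemma 7.6 and Theorem 7.2] gives, for fixed $u$,
$$
\log\bar\Lambda_n(u)=u\cdot S_n-\tfrac12u^\top\mathcal Iu+o_p(1).
$$
Both $\bar\Lambda_n(u)$ and its weak limit have mean one, so the sequence is uniformly integrable. Since $\mathbf 1\in V$, we have $\Lambda_n(u)=E[\bar\Lambda_n(u)|\Pi Z]$.

By Lemma 3.5 below, $S_n-E[S_n|\Pi Z]\to0$ in $L^2$. Thus $\bar\Lambda_n(u)-\Lambda^*_n\to0$ in probability for some $\Pi Z$-measurable $\Lambda_n^*\ge0$. For every $M>0$,
$$
E|\Lambda_n(u)-\bar\Lambda_n(u)|\le2E|\bar\Lambda_n(u)-\Lambda_n^*\wedge M|\le2E[(\bar\Lambda_n(u)-M)_+]+o(1).
$$
Uniform integrability now yields
$$
\Lambda_n(u)^{1/8}-\exp\big\{\tfrac18\big(u\cdot S_n-\tfrac12u^\top\mathcal Iu\big)\big\}\xrightarrow{p}0 .
$$
By (3.8), (3.9) and Morrey's inequality, the $1/4$-Hölder norm of $\Lambda_n^{1/8}$ on any fixed ball is $O_p(1)$. The convergence is therefore uniform on balls.

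The second function has a well-separated maximum at $\mathcal I^{-1}S_n$, and both $\hat u_n$ and $S_n$ are tight. Hence $\hat u_n-\mathcal I^{-1}S_n\to0$ in probability. The moments converge by (3.4). ∎

The next proof uses a Gibbs-inequality argument with Hellinger affinities, as in [25]. For a bounded Hellinger-type loss, fixed-design bounds with a logarithmic factor are available from $\rho$-estimation [2].

**Lemma 3.4.** *For every design and every $(\vartheta,\mu_0)\in\Theta\times\mathbb R^q$, we have $E_{(\vartheta,\mu_0)}[\ell(X(\hat\mu(\vartheta)-\mu_0))]\lesssim q$.*

*Proof.* Draw $\mu$ from $\pi_\vartheta(\cdot|Y)$ and put $v:=X(\mu-\mu_0)$. We have $\ell(x+y)\le2\ell(x)+2\ell(y)$. By the definition of $\hat\mu(\vartheta)$, the risk is therefore at most $4E[\ell(v)]$.

Let $V_0$ be the column space of $X$, and let $H$ be the orthogonal projection onto it. Put $\mathbf f(z):=\prod_jf_\vartheta(z_j)$ and $p(z):=\int_{V_0}\mathbf f(z-v)\,dv$. The pair $(Z,v)$ has density $\mathbf f(z)\mathbf f(z-v)/p(z)$. Since $p$ is $V_0$-invariant, $Z-v$ has the same law as $Z$. In particular, $E\log(1+v_j^2)\lesssim1$.

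Apply Jensen's inequality with the standard Gaussian measure on $V_0$. Its differential entropy is positive and $(\log f_\vartheta)''$ is bounded, so
$$
\log\{p(z)/\mathbf f(z)\}\ge-Cq\qquad\text{for all }z.\tag{3.10}
$$

Let $a(x):=\int\sqrt{f_\vartheta(z)f_\vartheta(z-x)}\,dz$. By (3.3) and the boundedness of $f_\vartheta$, we have $1-a(x)\gtrsim x^2\wedge1$. Also $a(x)\le2P[|Z_1|\ge|x|/2]^{1/2}\lesssim|x|^{-\alpha/2}$. Together these give
$$
-\log a(x)\ge c_1\log(1+x^2)\tag{3.11}
$$
with $c_1\in(0,1)$ depending only on $\Theta$.

Ball's form of the Brascamp–Lieb inequality [1] states the following. If unit vectors $u_j$ and weights $t_j>0$ satisfy $\sum_jt_ju_ju_j^\top=\mathrm{Id}$, then $\int\prod_jg(v\cdot u_j)^{t_j}dv\le1$ for every probability density $g$.

Apply this on $V_0$ with $t_j=H_{jj}$, $u_j=He_j/\sqrt{H_{jj}}$ and the Cauchy density, omitting indices with $H_{jj}=0$. It shows that
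$$
G(v):=\pi^{-q}\prod_j(1+v_j^2/H_{jj})^{-H_{jj}}
$$
has integral at most one. So does $G(v)\sqrt{\mathbf f(z)\mathbf f(z-v)}/\prod_ja(v_j)$, as a function of $(z,v)$.

Compare this last function with the density of $(Z,v)$ by Gibbs' inequality. Since $Z-v$ and $Z$ have the same law,
$$
-E\sum_j\log a(v_j)\le-E\log G(v)+E\log\frac{\mathbf f(Z)}{p(Z)} .
$$
With (3.10) and (3.11), this becomes
$$
c_1E[\ell(v)]\le Cq+\sum_jH_{jj}\,E\log(1+v_j^2/H_{jj}).
$$

For $t,\eta\in(0,1]$, we have $1+x^2/t\le\eta^{-1}(1+x^2)\{1+\eta(x^2\wedge1)/t\}$. Hence
$$
t\log(1+x^2/t)\le t\log(1/\eta)+t\log(1+x^2)+2\eta\log(1+x^2).
$$
Take $\eta=c_1/4$. Using $\sum_jH_{jj}=q$ and $E\log(1+v_j^2)\lesssim1$, we conclude that $E[\ell(v)]\lesssim q$. ∎

**Lemma 3.5.** *Let $d:=\dim V=o(n)$, and let $Z_1,\dots,Z_n$ be i.i.d. with density $f=f_{\vartheta_0}$. If $\phi\in L^2(f)$ and $\int\phi f'=0$, then*
$$
\frac1nE\Big[\mathrm{Var}\Big(\sum_j\phi(Z_j)\,\Big|\,\Pi Z\Big)\Big]\to0 .
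$$

*Proof.* The square root of the left side is a seminorm in $\phi$, bounded by the $L^2(f)$ norm. Thus the functions for which it tends to zero form a closed subspace $\mathcal H$.

Call $\rho\in C^1(\mathbb R)$ admissible if $\rho'$ is bounded and integrable and
$$
M_\rho(x):=E\rho(Z_1-x)-E\rho(Z_1)\gtrsim x^2\wedge1 .
$$
Constants in this proof may depend on the functions involved. We first show that every admissible $\rho$ lies in $\mathcal H$. Put
$$
R(z):=\inf_{v\in V}\sum_j\rho(z_j-v_j)-\sum_j\rho(z_j).
$$
The infimum is a function of $\Pi z$, so it suffices to prove $\mathrm{Var}\,R(Z)=o(n)$.

Let $\hat v=\hat v(z)$ be a measurable choice attaining the infimum up to $1/n$. If $z_j$ is replaced by any other value, using the same $\hat v$ shows that $R$ increases by at most $1/n+C(|\hat v_j|\wedge1)$.

The Efron–Stein inequality [5] states that $\mathrm{Var}\,R(Z)\le\sum_jE[(R(Z^{(j)})-R(Z))_+^2]$, where $Z^{(j)}$ has its $j$th coordinate resampled. Therefore
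$$
\mathrm{Var}\,R(Z)\lesssim1+E\sum_jM_\rho(\hat v_j)
\lesssim1+E\sup_{v\in V}\Big|\sum_j\{\rho(Z_j-v_j)-E\rho(Z_j-v_j)\}\Big|,
$$
where the second step compares $\hat v$ with $v=0$.

Write $\rho(x)=\rho(-\infty)+\int I(x>t)\rho'(t)\,dt$. Since $\mathbf 1\in V$, the last supremum is at most $\int|\rho'|$ times
$$
\sup_{v\in V}\Big|\sum_j\{I(Z_j>v_j)-P[Z_j>v_j]\}\Big| .
$$
Given $Z$, the sets $\{j:Z_j>v_j\}$ with $v\in V$ form a class of VC dimension at most $d$. The expected supremum of Rademacher sums over such a class is $O(\sqrt{nd})$ [24, Sections 2.2 and 2.6]. Symmetrization gives $\mathrm{Var}\,R(Z)\lesssim\sqrt{nd}=o(n)$.

The function $-f$ is admissible, since $2M_{-f}(x)$ is the left side of (3.3). If $\phi\in C_c^\infty$ and $\int\phi f'=0$, then $|M_\phi(x)|\lesssim x^2\wedge1$. So $-f+t\phi$ is admissible for small $t>0$, and therefore $\phi\in\mathcal H$. These functions $\phi$ are dense in the orthogonal complement of $f'/f$ in $L^2(f)$. ∎

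**Remark 3.6 (Comparison with [10]).** Let $\bar H:=\max_jH_{jj}\le1$ be the largest leverage. For $v\in V_0$ we have $v_j^2\le\bar H|v|^2$, so concavity gives
$$
\ell(v)\ge\bar H^{-1}\log(1+\bar H|v|^2).
$$
Thus (3.5) implies $|X(\hat\mu_n-\mu_0)|^2=O_p(q)$ whenever $q\bar H=O(1)$. This covers every design with fixed $q$. In that case
$$
\sqrt n\,\big((\hat\vartheta_n,\hat\mu_n)-\theta_0\big)=O_p(1)
$$
under the single condition $\liminf_n\lambda_{\min}(X^\top X/n)>0$. The condition follows from [10, Assumption 2.1(2)], because $\sum_j\{(X_j-X_{j-1})\cdot x\}^2\le4|Xx|^2$.

**Remark 3.7.** The constants in (3.4) come from a compactness argument and are not explicit. We claim no limit distribution for $\hat\mu_n$, nor for $\hat\vartheta_n$ when $q$ is proportional to $n$.

## 4. Larger designs and lower bounds

### 4.1. Index and scale

Beyond $q=n/2$ the skewness may be unidentifiable, so we need tests for $(\alpha,\sigma)$ that work for all $\beta$ at once. We obtain them by adding simulated noise, and combine them by Birgé's method [4].

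**Theorem 4.1.** *Let $\delta\in(0,1/2)$. For every design with $q\le(1-\delta)n$, there is an estimator $\tilde\omega_n$ of $\omega:=(\alpha,\sigma)$ such that, for all $\theta_0$ and $r>0$,*
$$
P_{\theta_0}\big[\sqrt n\,|\tilde\omega_n-\omega_0|>r\big]\le Ce^{-cr^2}.
$$

*Proof.* We may take $n$ large, so that $\dim V\le(1-\delta/2)n$. Write $\nu_{\omega,\beta}$ for the Lévy density in (3.1), allowing $\beta\in[-1,1]$. Let $Z[\nu]$ denote a vector of $n$ i.i.d. variables with Lévy measure $\nu$.

Fix $\omega\ne\omega'$. Put $\zeta:=\kappa\nu_{\omega,b}+\kappa\nu_{\omega',b'}$, where $b,b'$ are independent and uniform on $[-1,1]$, and $\kappa\in(0,1)$ is a small constant.

The measure $\nu:=2\nu_{\omega,0}$ corresponds to the stable parameter $(\alpha,0,2^{1/\alpha}\sigma)$, which is bi-Lipschitz in $\omega$. Apply Lemma 3.2, on a larger box, to $\nu$ and $\nu':=2\nu_{\omega',0}$. In the notation of (2.2), it gives $k\lesssim|\omega-\omega'|^{-1}$ and $g_0\in\mathcal G$ with
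$$
Eg_0(Z[\nu+\chi_k])-Eg_0(Z[\nu+\chi_0])\ge3c_0n/4 .
$$

Both noise laws here have a stable factor whose density has a derivative bounded in $L^1$. The suitably centred noise with Lévy measure $\zeta$ tends to zero in probability as $\kappa\to0$, uniformly in $\omega,\omega',b,b'$. We can therefore fix $\kappa=\kappa(\Theta,\delta)$ so that adding $\zeta$ changes each of the two laws by at most $c_0/8$ in total variation. The difference of means then remains at least $c_0n/2$.

Average over $(b,b')$ and telescope with (2.2). For some $i$, the function $g:=Eg_0(\cdot+Z[\chi_i])\in\mathcal G$ satisfies
$$
\langle2\nu_{\omega',0}\rangle-\langle2\nu_{\omega,0}\rangle\ge\frac{c_0n}{2k}\gtrsim n|\omega-\omega'|,\qquad\text{where }\langle\chi\rangle:=Eg(Z[\chi+\zeta]).\tag{4.1}
$$
Here and in the next display, the expectation includes $b$ and $b'$. For $t\in[-1,1]$, define
$$
\begin{aligned}
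G_1(y,t)&:=Eg\big(y+Z[(1+\kappa)\nu_{\omega,t}+\kappa\nu_{\omega',b'}]\big),\\
G_2(y,t)&:=Eg\big(-y+Z[\kappa\nu_{\omega,b}+(1+\kappa)\nu_{\omega',t}]\big).
\end{aligned}
$$
For each $t$, both functions belong to $\mathcal G$. Regard $G(y):=(G_1(y,\cdot),G_2(y,\cdot))$ as an element of $L^1([-1,1])^2$, with the sum norm $\|\cdot\|$.

For arbitrary $\beta,\beta'$, the left side of (4.1) equals
$$
\big\{\langle\nu_{\omega',\beta'}+\nu_{\omega,-\beta}\rangle-\langle\nu_{\omega,\beta}+\nu_{\omega,-\beta}\rangle\big\}
+\big\{\langle\nu_{\omega',-\beta'}+\nu_{\omega',\beta'}\rangle-\langle\nu_{\omega,-\beta}+\nu_{\omega',\beta'}\rangle\big\}.
$$
Now $\nu_{\omega,-\beta}+\kappa\nu_{\omega,b}=(1+\kappa)\nu_{\omega,t}$, where $t=(\kappa b-\beta)/(1+\kappa)$ has a density bounded by $1/\kappa$ on $[-1,1]$. The first brace is the integral of $E_{\omega',\beta'}G_1(Y,t)-E_{\omega,\beta}G_1(Y,t)$ against this density. The second brace has the same form with $G_2$. Consequently
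$$
\inf_{\beta,\beta'}\|E_{\omega,\beta}G(Y)-E_{\omega',\beta'}G(Y)\|\gtrsim n|\omega-\omega'|.\tag{4.2}
$$

The variable $\|G(Y)-E_{\theta_0}G(Y)\|$ changes by at most $4$ when one coordinate of $Y$ changes. Its mean is at most $4\sqrt n$, since each member of $\mathcal G$ has variance at most $n$. McDiarmid's inequality gives
$$
P_{\theta_0}\big[\|G(Y)-E_{\theta_0}G(Y)\|>(4+x)\sqrt n\big]\le e^{-x^2/8}.\tag{4.3}
$$

Take a regular grid of mesh $n^{-1/2}$ for $\omega$, and fix one such $G$ for each unordered pair of grid points. The winner of a pair is the point $\omega$ whose set $\{E_{\omega,\beta}G(Y)\}_\beta$ is closer to $G(Y)$, with ties broken by a fixed rule.

Let $\omega_*$ be a grid point nearest to $\omega_0$. By (3.2), $\|E_{\theta_0}G(Y)-E_{\omega_*,\beta_0}G(Y)\|\lesssim\sqrt n$. So (4.2) and (4.3) imply
$$
P_{\theta_0}[\omega'\text{ beats }\omega_*]\le Ce^{-cn|\omega'-\omega_*|^2}.\tag{4.4}
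$$

Let $\varrho(\omega)$ be the largest distance from $\omega$ to a grid point that beats it, or zero if there is none. Let $\tilde\omega_n$ minimize $\varrho$. If $\tilde\omega_n\ne\omega_*$, one of the two beats the other, so
$$
|\tilde\omega_n-\omega_*|\le\max\{\varrho(\tilde\omega_n),\varrho(\omega_*)\}=\varrho(\omega_*).
$$
Summing (4.4) over grid points with $\sqrt n|\omega'-\omega_*|>r-2$ completes the proof. ∎

### 4.2. Sharpness of the thresholds

The obstruction for the skewness is the paired design of Neyman and Scott [17].

**Theorem 4.2.** *There is $c>0$, depending only on $\Theta$, with the following property. For all $1\le q\le n$, there is a design of rank $q$ for which every estimator $\beta^*$ satisfies*
$$
\sup_\theta P_\theta\Big[|\beta^*-\beta|\ge\frac{c}{\sqrt{(n-2q)_++1}}\Big]\ge\frac14 .
$$
*For another design of rank $q$, the same bound holds for $\alpha$ and for $\sigma$, with $n-q$ in place of $(n-2q)_+$.*

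*Proof.* Let $m:=\min(q,\lfloor n/2\rfloor)$. Take $e_{2i-1}+e_{2i}$, $i\le m$, as the first $m$ columns, and give any further columns coefficient zero. Put independent uniform priors on $[-M,M]$ on $\mu_1,\dots,\mu_m$.

The law of $(Y_{2i-1}-Y_{2i},Y_{2i})$ is within total variation $E[1\wedge(|Z_1|/2M)]$ of the product of the law of $Z_1-Z_2$ and the uniform law. By (1.1), this product does not depend on $\beta$.

Choose two points of $\Theta$ that differ only in $\beta$, by $2c\{(n-2q)_++1\}^{-1/2}$. By (3.2) and Pinsker's inequality, the two laws of the remaining $n-2m\le(n-2q)_++1$ observations are within total variation $1/4$ if $c$ is small. For large $M$, the two mixture laws of $Y$ are then within $1/2$. Every test between them has an error probability of at least $1/4$, which proves the first claim.

For the second claim, use the columns $e_1,\dots,e_q$ with the same priors. As $M\to\infty$, only the last $n-q$ observations distinguish two values of $\vartheta$, and the same argument applies. ∎

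**Remark 4.3.** For the columns $e_1,\dots,e_{q-1},\mathbf 1$, these priors on the first $q-1$ coefficients reduce the experiment to $n-q+1$ i.i.d. observations with unknown location. The information bound for $\sqrt n(\hat\vartheta_n-\vartheta_0)$ then becomes $\frac{n}{n-q+1}\mathcal I^{-1}$. Hence the condition $q=o(n)$ in (3.6) cannot be weakened either.
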